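# The Complexity of Least-Depth Witnesses for Behavioural Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** König and Messing certify that the behavioural distance of two states exceeds a bound by a witness, which they extract from a strategy in a fixpoint game. Their witnesses have the least possible depth, called the degree. We determine what this optimality costs for the undiscounted Kantorovich distance on labelled Markov chains with $n$ states, where all numbers are written in binary.

The existence of a witness is known to be decidable in polynomial time. We show that deciding whether there is one of depth at most $k$ is EXPTIME-complete. Estimating the degree with additive error $n^a$ remains EXPTIME-hard for every $a<1$. Additive error $n$ is achievable in polynomial space, and additive error $2^{n^a}$ is PSPACE-hard for every $a$. The lower bounds need only two labels, and those for estimates use Turing reductions.

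In the game, a single move of a fastest winning strategy can require exponentially many bits. In contrast, a strategy that is slower by a factor of at most $1+\varepsilon$ can be played in time polynomial in the input and $1/\varepsilon$ per move.

## 1 Introduction

Behavioural metrics [4] measure how far two states of a probabilistic system are from being bisimilar. For labelled Markov chains the distance is a least fixpoint, and it can be computed in polynomial time [3]. A lower bound on the distance can be explained by a real-valued modal formula that separates the two states [11], or by a derivation [13].

König and Messing [8] place such explanations, called *witnesses*, in a lattice-theoretic framework and translate them to and from strategies in fixpoint games. Their constructions are steered by the *degree* of a bound, that is, the number of Kleene iterations needed to exceed it. Every move of their strategies lowers the degree, and so their witnesses have least depth. In their case study on behavioural metrics, the computation of a move begins by determining the degree.

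For transition systems this step is harmless, since distinguishing formulas of least depth can be found in polynomial time [9]. For threshold-based distances, quadratic depth is enough [5]. For the Kantorovich distance the degree can be exponential. This alone does not make it hard to find, because it still has only polynomially many digits. We show that it is hard to find, and we determine how much optimality has to be given up to make it easier.

**Setup:** Fix a labelled Markov chain with $n$ states, and let $d_0\le d_1\le\dots$ be the Kleene iterates converging to its undiscounted behavioural distance $d_\infty$. For states $x,y$ and a bound $0<c<1$, put
$$\deg(x,y,c)=\min\{t\mid d_t(x,y)>c\}.$$
The degree is finite iff $c<d_\infty(x,y)$. All numbers in the input are rational and written in binary.

To *estimate the degree with additive error $E$* means to return, on instances of finite degree, an integer that differs from it by at most $E$. Hardness of estimation refers to polynomial-time Turing reductions.

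**Theorem 1.**

1. *Deciding whether $\deg(x,y,c)\le k$ is EXPTIME-complete. For every fixed $0\le a<1$, estimating the degree with additive error $n^a$ is EXPTIME-hard.*
2. *The degree can be estimated with additive error $n$ in polynomial space. For every fixed integer $a\geq 1$, estimating it with additive error $2^{n^a}$ is PSPACE-hard.*
3. *Given an instance of finite degree $\kappa$ and $\varepsilon\in(0,1]$, one can compute an integer $K$ with $\kappa\le K\le(1+\varepsilon)\kappa$, together with a strategy that wins the fixpoint game within $K$ moves. The preprocessing time, the memory and the time per move are polynomial in the input size and $1/\varepsilon$.*

*The lower bounds hold for chains with two labels.*

In particular, no polynomial-time algorithm computes the degree. We also show that the degree-lowering moves of [8] cannot always be written down with polynomially many bits (Corollary 8).

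The closest earlier lower bound is due to Balaji et al. [1], who prove that finding an optimal first action in a finite-horizon Markov decision process is EXPTIME-complete. Two obstacles separate that result from ours.

- The only choice available in a Markov chain is a coupling, which must respect both marginals. The usual gadget for a minimum halves the distance, so it cannot be used exponentially often.
- We compare with a constant rather than with another computed value. The increasing sequence $d_t(x,y)$ has to meet the short number $c$ almost exactly, at a prescribed and exponentially late time.

Section 3 overcomes both obstacles. Sections 4 and 5 treat additive and relative errors.

## 2 Preliminaries

**Markov Chains and Distances:** A labelled Markov chain $(X,\delta,\ell)$ has a finite state set $X$, transition distributions $\delta(x)$ and labels $\ell(x)$. Let $n=|X|$, and let $D\ge2$ be a common denominator of the transition probabilities. For $d\colon X\times X\to[0,1]$ vanishing on the diagonal, put
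$$\mathcal K(d)(\mu,\nu)=\min_C\sum_{x,y}C(x,y)\,d(x,y),\qquad
\mathsf{beh}(d)(x,y)=\begin{cases}\mathcal K(d)(\delta(x),\delta(y))&\text{if }\ell(x)=\ell(y),\\ 1&\text{otherwise,}\end{cases}$$
where $C$ ranges over the couplings of $\mu$ and $\nu$. Let $d_t=\mathsf{beh}^t(0)$, and let $d_t=0$ for $t<0$. The least fixpoint of $\mathsf{beh}$ is $d_\infty=\sup_t d_t$.

In [8], $\mathcal K$ is defined via price functions. This amounts to first replacing $d$ by the largest pseudometric below it. The iterates are the same, and our results hold for both versions. We use four standard facts.

- **(F1)** $\mathsf{beh}$ is monotone and concave, and it preserves pseudometrics. If $d\le d'+\eta$ for a constant $\eta\ge0$, then $\mathsf{beh}(d)\le\mathsf{beh}(d')+\eta$.
- **(F2)** The minimum in $\mathsf{beh}$ is attained at a coupling whose entries are multiples of $1/D$. Hence the values of $d_t$ are multiples of $D^{-t}$. Linear programming computes them in time polynomial in $t$ and the size of the chain.
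- **(F3)** If $t\ge1$ and $\mu,\nu$ give the same mass to each label, then some optimal coupling for $\mathcal K(d_t)(\mu,\nu)$ pairs only states with equal labels. Indeed, all other pairs have the maximal distance $1$, and their mass can be paired again within the labels.
- **(F4)** $d_\infty$ is rational and computable in polynomial time [3].

**Games and Witnesses:** In this instance, the primal way-below game of [8, Section 4.1] has positions $(x,y,c)$. Player $\exists$ plays some $d$ with $c<\mathsf{beh}(d)(x,y)$. Player $\forall$ answers with a position $(x',y',c')$ such that $0<c'<d(x',y')$. A player who cannot move loses, and $\forall$ wins infinite plays.

Player $\exists$ can force a win within $k$ moves iff $\deg(x,y,c)\le k$. For one direction she plays $d_{k-1},\dots,d_0$. For the other, induction shows that every answer to her first move $d$ has degree at most $k-1$. Thus $d\le d_{k-1}$ and $c<d_k(x,y)$.

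A witness is a formula $f\colon X\to[0,1]$ with $|f(x)-f(y)|>c$. Its depth is the first stage of the iteration of the logic function that contains it. For every logic function compatible with the Galois connection of [8, Section 6.1], the supremum of $|f(x)-f(y)|$ over stage $k$ is $d_k(x,y)$. So the degree is the least depth of a witness, whichever such logic is used. It also equals the co-degree of the corresponding position in the dual game.

**Example 2.** Let $y$ be a white absorbing state. Let $x$ be a white state that moves to a black absorbing state with probability $p$ and stays put otherwise. Then $d_t(x,y)=1-(1-p)^{t-1}$ for $t\ge1$. Hence $\deg(x,y,\frac12)$ is about $(\ln 2)/p$, which can be exponential in the input size.

The next lemma says that the iteration makes definite progress every $n$ steps.

**Lemma 3.** *Let $\theta=D^{-n}$. Then $d_n\ge\theta d_\infty$. If $\Delta=d_\infty(x,y)-c>0$ and $\kappa=\deg(x,y,c)$, then*
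$$\kappa\le\kappa_{\max}:=nD^n\lceil\log_2(2/\Delta)\rceil\qquad\text{and}\qquad d_{\kappa+n}(x,y)>c+\theta\Delta .$$

*Proof.* The zero sets of the $d_t$ form a decreasing sequence of equivalence relations, and each determines the next. So they are constant from $t=n$ on. By (F2), $d_n\ge\theta$ wherever $d_\infty>0$, which gives the first claim.

Since $\mathsf{beh}^t$ is monotone and concave,
$$d_{t+n}\ge\mathsf{beh}^t(\theta d_\infty)\ge(1-\theta)d_t+\theta d_\infty .$$
Taking $t=\kappa$ gives the last claim. The inequality also shows that $\max(d_\infty-d_t)$ is at least halved every $nD^n$ steps, which gives $\kappa\le\kappa_{\max}$. ∎

**Markov Decision Processes:** An MDP has a finite set of states $s$ with disjoint, finite, nonempty action sets $A(s)$. An action $a$ has a cost $r(a)$ and a successor distribution $P(a)$. Given a discount factor $\gamma$ and an initial vector $V_0$, put $Q_0(a)=V_0(s)$ for $a\in A(s)$, and
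$$Q_{t+1}(a)=r(a)+\gamma\,P(a)\cdot V_t,\qquad V_t(s)=\min_{a\in A(s)}Q_t(a).$$
Our MDPs contain a state $\mathit{nil}$ with initial value $0$ whose only action is a self-loop of cost $0$.

## 3 Exact Degrees

### 3.1 A Machine and a Clock

Balaji et al. [1] simulate machines by value iteration. They replace subtraction by a common offset and finally compare two values. We need the sign of a single value, so we keep the offset bounded by making it a square. This is the lifting to a paraboloid familiar from nearest-neighbour search.

**Lemma 4.** *For every language $\mathcal A\in\mathrm{EXPTIME}$ there is an MDP with zero costs and an action $a_0$ with the following property. From an input word one can compute in polynomial time a vector $V_0$ and a binary number $k_0\ge1$ such that, for all $\gamma\in(0,1]$:*

- *$Q_0(a_0)=0$, and $|Q_t|\le3$ for all $t$;*
- *for all $k\ge k_0$, we have $0<Q_k(a_0)\le2^{1-k}$ if the word is in $\mathcal A$, and $Q_k(a_0)<0$ otherwise.*

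*Proof.* A *queue machine* has a finite set $Z$ of control states, an alphabet $\Sigma$ and a map $\tau\colon Z\times\Sigma\to Z\times\Sigma^+$. If $\tau(z,b)=(z',u)$, it moves from the configuration $(z,bw)$ to $(z',wu)$.

Such a machine simulates a one-tape Turing machine for $\mathcal A$ in the usual way. The queue holds the Turing configuration followed by a marker. The control remembers the last two letters read in the current pass, initially blanks. On reading a cell, the machine appends the new content of the preceding cell. On reading the marker, it appends the new contents of the last cell and the cell beyond it, and then the marker. It enters an absorbing state $\mathit{rej}$ when it reads a rejecting head symbol. Thus, for a suitable exponential $k_0$, the control state at any time $t\ge k_0-1$ is $\mathit{rej}$ iff the input is not in $\mathcal A$.

*Features.* Let $m=|\Sigma|$ and $B=10m$, and identify $\Sigma$ with $\{\frac1{2m},\frac2{2m},\dots,\frac12\}$. For a nonempty word $w$, put $\mathrm{val}(w)=\sum_{i\ge1}w_iB^{1-i}\in(0,1]$. The *features* of a configuration $(z,w)$ are
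$$\xi=\mathrm{val}(w),\qquad h=B^{1-|w|},\qquad \xi h,\qquad h^2,\qquad \chi_y=[z=y]\quad(y\in Z).$$
They all lie in $[0,1]$. For a *guess* $g=(y,b)$ with $\tau(y,b)=(y',u)$, put
$$\xi^g=B(\xi-b)+\mathrm{val}(u)\,h,\qquad h^g=B^{1-|u|}h .$$
Let $(\xi h)^g$ and $(h^2)^g$ be the corresponding products, and let the $\chi^g$ indicate $y'$. For the correct guess $(z,w_1)$, these are the features of the next configuration. For a feature $\varphi$ and a sign $\sigma$, define
$$F^g_{\varphi,\sigma}=(\xi^g)^2+2\sigma\varphi^g+5(1-\chi_y).$$

The correct guess minimises $F^g_{\varphi,\sigma}$, because it gives at most $3$ and every other guess gives at least $3$:

- If $b=w_1$ and $y\ne z$, then $\varphi^g\in[0,1]$, so the value is at least $5-2$.
- If $b\ne w_1$, then $|b-w_1|\ge\frac1{2m}$ and $|\xi-w_1|\le\frac1B$. So $|\xi^g|\ge5-1-1=3$. Since $|\varphi^g|\le|\xi^g|$, the value is at least $|\xi^g|(|\xi^g|-2)\ge3$.

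*Registers.* We use registers with values $\xi^2+2\sigma\varphi$, one for each pair $(\varphi,\sigma)$, and two constant registers $\pm1$. We claim that each $F^g_{\varphi,\sigma}$ is a fixed nonnegative linear combination of the registers. We have
$$(\xi^g)^2=B^2\xi^2-2B^2b\,\xi+2B\,\mathrm{val}(u)(\xi h-bh)+\mathrm{val}(u)^2h^2+B^2b^2 .$$
Each $\varphi^g$ is affine in the features, and the absolute values of its non-constant coefficients sum to at most $2B$. Therefore $F^g_{\varphi,\sigma}=B^2\xi^2+\sum_\psi c_\psi\psi+c_0$, where $\psi$ ranges over the features and
$$\sum_\psi|c_\psi|\le(B^2+3B+1)+4B+5\le2B^2 .$$
Put weight $|c_\psi|/2$ on the register $(\psi,\operatorname{sign}c_\psi)$. Split the rest of a total weight $B^2$ equally between $(\xi,+)$ and $(\xi,-)$. Obtain $c_0$ from a constant register. This proves the claim.

*The MDP.* Let $C\ge2$ bound the total weight of every such combination. The states are the registers and $\mathit{nil}$. The register $(\varphi,\sigma)$ has one action per guess. Its probabilities are the above weights divided by $C$, and the remaining mass goes to $\mathit{nil}$. A constant register returns to itself with probability $1/C$ and goes to $\mathit{nil}$ otherwise.

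Let $V_0$ hold the register values of the initial configuration. By induction, $V_t$ is $(\gamma/C)^t$ times the vector of register values at time $t$. These values lie in $[-2,3]$.

The register $(\chi_{\mathit{rej}},-)$ is negative in control state $\mathit{rej}$ and lies in $(0,1]$ otherwise. Add a state of initial value $0$ whose only action $a_0$ leads to this register. ∎

The second component has an exactly linear value in spite of discounting. It counts with cycles of prime length, as in [12].

**Lemma 5.** *Given $k\ge1$ in binary, one can compute in polynomial time an MDP with costs in $[-1,0]$, a vector $V_0$, a distribution $\nu$ on the states and a rational $\varepsilon_0\in(0,1)$ with the following property. For all $\gamma\in[1-\frac1{2k},1]$ and $0\le t\le k$,*
$$|Q_t|\le3\qquad\text{and}\qquad\nu\cdot V_t=\varepsilon_0(t-k).$$

*Proof.* Let $m$ be the number of bits of $k$. The residues of $t\in[0,k]$ modulo the first $m$ primes determine $t$. By the Chinese remainder theorem, we can construct in polynomial time a circuit that computes the $m$ bits of $k-t$ from the literals $[t\equiv i\bmod p]$ and $[t\not\equiv i\bmod p]$.

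We may assume that it consists of binary AND and OR gates arranged in levels. Level $0$ holds all the literals, each gate reads from the preceding level, and the outputs $o_0,\dots,o_{m-1}$ are on the last level $H$. The circuit can be evaluated on the residues of any integer.

Each node becomes a state whose actions have cost $0$. A literal for residue $i$ moves to the corresponding literal for $i-1$. An OR gate chooses one of its inputs, and an AND gate moves to each input with probability $\frac12$. For a node $g$ on level $l$, let $V_0(g)$ be $0$ if $g$ is true on the integer $H+1-l$, and $1$ otherwise. Induction on $t$ gives
$$V_t(g)=0\ \text{ if $g$ is true on }t+H+1-l,\qquad V_t(g)\in[\gamma^t2^{-l},1]\ \text{ otherwise.}$$

Add states $b_0,\dots,b_{m-1}$. The state $b_j$ can move to $o_j$ at cost $-2^{-H-1}$, or to $\mathit{nil}$ at cost $0$. Since $\gamma^k\ge\frac12$, for $1\le t\le k$ we get
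$$V_t(b_j)=\min\{-2^{-H-1}+\gamma V_{t-1}(o_j),\,0\}=-2^{-H-1}\,\mathrm{bit}_j(k-t).$$
Define $V_0(b_j)$ by the last expression as well. Now take $\nu(b_j)=2^{j-m}$, $\nu(\mathit{nil})=2^{-m}$ and $\varepsilon_0=2^{-H-1-m}$. ∎

### 3.2 Transforming Choices into Couplings

We now let couplings make choices at an arbitrarily small loss. A pair of states stores an element of $\mathbb Z_N$ as a difference. Each side alone moves uniformly at random, so every new difference can be realised by a coupling. With a small probability, both sides enter a test that charges for the chosen difference.

**Lemma 6.** *Let $\pi$ be a distribution on a finite set $I$, let $0<p<1$, and let $w\colon\mathbb Z_N\times I\times\mathbb Z_N\to[0,1]$ be given as a table, all rational. Put $\lambda=1-p$, $\beta=1/(N^2|I|)$ and $J=\beta^{-2}+2$. Define $W_0=0$ and*
$$W_{t+1}(a)=\sum_{i\in I}\pi_i\min_{a'\in\mathbb Z_N}\big[\,p(1-\beta w(a,i,a'))+\lambda W_t(a')\,\big].\tag{1}$$
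*For any $a_0\in\mathbb Z_N$, one can construct in polynomial time a chain with two labels and states $x,y$ such that $d_{t+3}(x,y)=W_t(a_0)/J^2$ for all $t\ge0$.*

*Proof.* Let $U=\mathbb Z_N\times I\times\mathbb Z_N$. For $u=(g,i,g')$ and $v=(h,j,h')$, put $\omega(u,v)=w(h-g,i,h'-g')$ if $i=j$, and $\omega(u,v)=0$ otherwise.

Consider the $J$-element set $(U\times U)\cup\{\mathit{left},\mathit{right}\}$. Let $f_u$ give mass $\beta\omega(u,v)$ to $(u,v)$ for each $v$, and its remaining mass to $\mathit{left}$. Let $f'_v$ give mass $\beta\omega(u,v)$ to $(u,v)$ for each $u$, and its remaining mass to $\mathit{right}$. These are distributions because $|U|=1/\beta$. They can overlap only in $(u,v)$, so
$$\|f_u-f'_v\|_1=2(1-\beta\omega(u,v)).$$
Number the $J$ elements $0,\dots,J-1$.

*The test.* Take a black and a white absorbing state, and black states $e_0,\dots,e_{2J-1}$. The state $e_l$ moves to the white absorbing state with probability $l/(2J)$, and to the black one otherwise. For $t\ge2$ we have $d_t(e_l,e_{l'})=|l-l'|/(2J)$. For a distribution $f$ on $\{0,\dots,J-1\}$, put
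$$T(f)=\frac1J\sum_{l<J}\big(f(l)\,e_{2l}+(1-f(l))\,e_{2l+1}\big).$$
On a line, the transport cost is the integral of the absolute difference of the cumulative distribution functions. Hence, for $t\ge2$,
$$\mathcal K(d_t)(T(f_u),T(f'_v))=\frac{\|f_u-f'_v\|_1}{2J^2}=\frac{1-\beta\omega(u,v)}{J^2}.\tag{2}$$

*The main part.* Add white states $x$, $y$, and $L_u,R_u$ for $u\in U$. Put
$$\mathbf L_g=\sum_{i,g'}\frac{\pi_i}N L_{(g,i,g')},\qquad \mathbf R_h=\sum_{j,h'}\frac{\pi_j}N R_{(h,j,h')} .$$
For $u=(g,i,g')$ and $v=(h,j,h')$, the transitions are
$$\delta(L_u)=\lambda\mathbf L_{g'}+p\,T(f_u),\qquad\delta(R_v)=\lambda\mathbf R_{h'}+p\,T(f'_v),\qquad\delta(x)=\mathbf L_0,\qquad\delta(y)=\mathbf R_{a_0}.$$

We show by induction on $t$ that $\mathcal K(d_{t+2})(\mathbf L_g,\mathbf R_h)=W_t(h-g)/J^2$ for all $g,h$. This implies the lemma. For $t=0$ it holds because $d_2(L_u,R_v)=0$ by (F3).

For the step, (F3), (2) and the induction hypothesis give
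$$J^2\,d_{t+3}(L_u,R_v)=p(1-\beta\omega(u,v))+\lambda W_t(h'-g').$$
Fix $g,h$, and let $M_i$ be the $i$-th minimum in (1) for $a=h-g$, attained at $a'_i$. The right-hand side above is at least $M_i$. This also holds for $j\ne i$, since $w\ge0$. So every coupling of $\mathbf L_g$ and $\mathbf R_h$ costs at least $\sum_i\pi_iM_i/J^2$. Pairing $L_{(g,i,g')}$ with $R_{(h,i,g'+a'_i)}$ attains this value. ∎

### 3.3 Meeting the Bound

The loss $p$ would normally put a term $\lambda^k$ into $W_k$. This term has exponentially many digits, so no short bound $c$ could match it. We cancel it by feeding the clock back into every state, which makes the common part of all values exactly linear in $t$.

**Proposition 7.** *Let $\mathcal A\in\mathrm{EXPTIME}$. Given a word and a binary number $k\ge k_0$, with $k_0$ as in Lemma 4, one can construct in polynomial time a chain with two labels and a position $(x,y,c)$ such that*
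$$c<d_{k+3}(x,y)\le c+2^{1-k}\ \text{ if the word is in }\mathcal A,\qquad d_{k+3}(x,y)<c\ \text{ otherwise.}$$

*Proof.* Take the disjoint union of the MDPs of Lemmas 4 and 5, and identify its set of actions with $\mathbb Z_N$. Put $q=1/(4k)$ and
$$P'(a)=(1-q)P(a)+q\nu .$$
Order the states, and cut $[0,1]$ at all partial sums of all the distributions $P'(a)$. This gives a set $I$ of polynomially many intervals, with lengths $\pi_i$. It also gives states $s(a,i)$ such that $s(a,i)$ has distribution $P'(a)$ when $i$ is drawn from $\pi$.

With $\beta=1/(N^2|I|)$, choose
$$p=\frac{\beta q\varepsilon_0}{64},\qquad\lambda=1-p,\qquad\gamma=\lambda(1-q),\qquad\alpha=\frac{p(1-\beta/2)}{1+pk},\qquad\eta=\frac{p\alpha}{\lambda q\varepsilon_0}.$$
Then $\gamma\ge1-\frac1{2k}$, so both lemmas apply with this $\gamma$. From $\alpha\le p$ and $\lambda\ge\frac12$ we get $\eta\le p\beta/32$.

Call $a'$ *legal* for $(a,i)$ if $a'\in A(s(a,i))$. Put $w(a,i,a')=0$ for illegal $a'$, and
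$$w(a,i,a')=\frac12-\frac{\eta}{p\beta}\big(r(a)-Q_0(a)+\lambda Q_0(a')\big)$$
for legal $a'$. The bracket has absolute value at most $7$, so $w$ takes values in $[0,1]$. (Moving $Q_0$ into the costs is reward shaping [10].) We claim that the solution of (1) satisfies
$$W_t(a)=\alpha t+\eta\,(Q_t(a)-Q_0(a))\qquad(0\le t\le k).\tag{3}$$

This is clear for $t=0$. Assume it for some $t<k$. A legal $a'$ contributes to the minimum in (1) the term
$$p(1-\beta/2)+\lambda\alpha t+\eta\big(r(a)-Q_0(a)+\lambda Q_t(a')\big)\ \le\ p(1-\beta/2)+\lambda\alpha t+7\eta .$$
An illegal one contributes at least $p+\lambda\alpha t-6\eta$. Since $13\eta<p\beta/2$, the minimum is attained at a legal action, and there $Q_t(a')=V_t(s(a,i))$. Averaging over $i$ gives
$$W_{t+1}(a)=p(1-\beta/2)+\lambda\alpha t+\eta\big(r(a)-Q_0(a)+\lambda P'(a)\cdot V_t\big).$$
By Lemma 5, $\lambda P'(a)\cdot V_t=\gamma P(a)\cdot V_t+\lambda q\varepsilon_0(t-k)$. Using $\eta\lambda q\varepsilon_0=p\alpha$, we obtain
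$$W_{t+1}(a)=p(1-\beta/2)+\lambda\alpha t+p\alpha(t-k)+\eta\,(Q_{t+1}(a)-Q_0(a)).$$
The first three terms sum to $\alpha(t+1)$ by the choice of $\alpha$. This proves (3).

Apply Lemma 6 and put $c=\alpha k/J^2\in(0,1)$. All parameters have polynomially many bits, and
$$d_{k+3}(x,y)=c+\eta\,Q_k(a_0)/J^2 .$$
The statement follows from Lemma 4. ∎

Together with the exponential-time algorithm given by (F2), this proves the first sentence of Theorem 1(1).

Call a move $d$ from a position of finite degree $\kappa$ *degree-lowering* if $d\le d_{\kappa-1}$. The finitary moves of the primal game in [8] are degree-lowering. So is the first move of any strategy that wins within $\kappa$ moves.

**Corollary 8.** *For every $m$ there are a chain with two labels and a position of finite degree, of total size polynomial in $m$, from which every degree-lowering move with rational values needs at least $2^m-\mathrm{poly}(m)$ bits in binary notation.*

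*Proof.* Apply Proposition 7 to a fixed word of a nonempty language $\mathcal A$, with $k=\max(k_0,2^m)$. A degree-lowering move $d$ satisfies
$$c<\mathsf{beh}(d)(x,y)\le d_{k+3}(x,y)\le c+2^{1-k}.$$
Let $D'$ be the product of the denominators in $d$, and let $D''$ be the denominator of $c$. By (F2), $\mathsf{beh}(d)(x,y)-c$ is a multiple of $1/(DD'D'')$. This also holds for the version with price functions, because the values of the largest pseudometric below $d$ are sums of values of $d$. Hence $DD'D''\ge2^{k-1}$. ∎

## 4 Additive Errors

### 4.1 The Threshold at the Number of States

**Proposition 9.** *For fixed $0\le a<1$, estimating the degree with additive error $n^a$ is EXPTIME-hard on chains with two labels. Additive error $n$ is achievable in polynomial space.*

*Proof.* Take a chain with $n_0$ states. By (F4) we can test whether the given position has finite degree, so assume that its degree $\kappa$ is finite. Replace each state $x$ by a deterministic path $(x,0)\to\dots\to(x,L-1)$ of states with label $\ell(x)$. The last of them moves to $(x',0)$ with probability $\delta(x)(x')$.

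By induction, the $t$-th iterate of the new chain has value $d_{\lceil t/L\rceil}(x,y)$ at $((x,0),(y,0))$. So the new degree is $L(\kappa-1)+1$. For a suitable $L$ polynomial in $n_0$, we have $(n_0L)^a<L/2$. An estimate for the new chain then determines $\kappa$, and Proposition 7 gives hardness.

For the upper bound, use the notation of Lemma 3 and choose $b$ with $(\kappa_{\max}+n)2^{-b}\le\theta\Delta$. Polynomially many bits suffice. Run the Kleene iteration, rounding down to multiples of $2^{-b}$ after every step. By (F1), the rounded iterate $\tilde d_t$ satisfies $d_t-t2^{-b}\le\tilde d_t\le d_t$. By Lemma 3, the first $t$ with $\tilde d_t(x,y)>c$ lies in $[\kappa,\kappa+n]$. ∎

This completes Theorem 1(1) and the upper bound in Theorem 1(2).

### 4.2 Exponential Errors

The reduction of Section 3 hides its answer in a single step of the iteration. To tolerate large errors, we need a computation that can be slowed down arbitrarily without adding states and without weakening its output.

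A *signal* is a function $\mathbb Z\to\mathbb R$ that vanishes for $t<0$. A *filter circuit* with rate $q\in(0,1)$ is an acyclic circuit on signals. Its source is $\mathbf 1(t)=[t\ge0]$. Its gates compute $af+bg$ for rationals $a,b$, the pointwise minimum $\min(f,g)$, or
$$(R_qf)(t)=q\sum_{s<t}(1-q)^{t-1-s}f(s).$$
A signal $F$ is *realised* by states $x,y$ with delay $\Theta$ if $F(t)=d_{t+\Theta}(x,y)$ for all $t\in\mathbb Z$.

**Lemma 10.** *From a filter circuit with output $f$, one can construct in polynomial time a chain with two labels, an integer $\sigma\ge1$, and signals $F^+,F^-$ realised in the chain with known delays, such that*
$$f=\sigma(F^+-F^-)\qquad\text{and}\qquad0\le F^\pm(t+1)-F^\pm(t)\le q\quad(t\ge0).$$
*Neither $\sigma$ nor the number of states depends on $q$.*

*Proof.* A black and a white absorbing state realise $\mathbf 1$ with delay $1$. A state paired with itself realises $0$. For a state $u$, let $u^\bullet$ and $u^\circ$ be a new black and a new white state that move to $u$. Passing from $(x,y)$ to $(x^\circ,y^\circ)$ increases the delay by one, so delays can be aligned.

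Let $(x,y)$ and $(x',y')$ realise $F$ and $G$ with the same delay. We use three gadgets, whose correctness follows from (F3).

- *Convex combination.* Let $M_a(u,v)$ be a new white state with transition $a\,u^\bullet+(1-a)\,v^\circ$. Then $M_a(x,x')$ and $M_a(y,y')$ realise $aF+(1-a)G$, with two more steps of delay.
- *Minimum.* Write $M=M_{1/2}$. Take white states with transitions $\frac12M(x,x')+\frac12M(y,y')$ and $\frac12M(x,y')+\frac12M(y,x')$. The two extreme couplings cost $\frac12G$ and $\frac12F$. So the pair realises $\frac12\min(F,G)$, with three more steps of delay. This is the standard forcing gadget, cf. [3, 6].
- *Filter.* Take white states with $\delta(\hat x)=(1-q)\hat x+q\,x^\bullet$ and $\delta(\hat y)=(1-q)\hat y+q\,y^\bullet$. They realise $R_qF$, with one more step of delay.

We now represent the gates one after another in the form $\sigma(F^+-F^-)$. Negation swaps $F^+$ and $F^-$. Mixing both with $0$ allows us to increase $\sigma$, so two signals can be brought to a common scale. Linear gates then reduce to convex combinations, and $R_q$ is applied to both parts. For the minimum, use
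$$\min(F^+-F^-,\,G^+-G^-)=4\Big(\tfrac12\min\big(\tfrac{F^++G^-}2,\tfrac{G^++F^-}2\big)-\tfrac{F^-+G^-}4\Big).$$
Each gate needs a constant number of gadgets and polynomially many delay states. It increases the bit length of $\sigma$ by a polynomial additive amount.

For $t\ge0$, the increments of $\mathbf 1$ and $0$ vanish. Those of a realised signal $R_qF$ equal $q(F-R_qF)\le q$. Convex combinations and minima preserve this bound. Increments are nonnegative because the $d_t$ increase. ∎

Next we evaluate quantified Boolean formulas, a PSPACE-complete problem [12]. Each quantifier gets a running sum that is erased after it has been read. This idea comes from Kawamura's lower bound for differential equations [7].

**Lemma 11.** *From a closed quantified Boolean formula with $m\ge1$ variables, one can construct in polynomial time a circuit with source $\mathbf 1$, linear gates, minimum gates and gates*
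$$(Sf)(t)=\frac1L\sum_{s<t}f(s),$$
*such that for every positive multiple $L$ of $4$, the output at time $2\cdot8^{m-1}L$ is the truth value of the formula. The circuit itself does not depend on $L$.*

*Proof.* Constants and maxima can be expressed with the given gates. Consider times $0\le t<8^mL$, and let $\tau=S\mathbf 1=t/L$. The *slot* of $t$ is $\lfloor\tau\rfloor$. Let its base-$8$ digits be $a_1,\dots,a_m$, with $a_1$ the most significant.

*Reading the time.* Start with $z=\tau$ and apply $z\leftarrow\min(z,2^i-z)$ for $i=3m,\dots,0$. The result is the distance from $\tau$ to the nearest integer. Put $\mathit{bump}=\max(0,4z-1)$. This signal is positive only when the fractional part of $\tau$ lies in $(\frac14,\frac34)$, and we call such times *clean*. Its sum over any slot is $L/4$.

Start again with $z=\tau$. For $i=3m-1,\dots,0$, put $e_i=\max(0,\min(1,4(z-2^i)))$ and $z\leftarrow z-2^ie_i$. At clean times, the $e_i$ are the binary digits of the slot. Using $\min$, $\max$ and $f\mapsto\mathbf 1-f$, we can therefore evaluate Boolean circuits on these digits, correctly at all clean times.

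Write $\langle f\rangle=\max(0,\min(f,\mathit{bump}))$. This is $0$ at times that are not clean, and it equals $f\cdot\mathit{bump}$ whenever $f\in\{0,1\}$.

*Eliminating quantifiers.* Let the formula be in prenex form. Let $v_i$ be its truth value when the first $i$ quantifiers are removed and their variables are set to $a_1,\dots,a_i$ modulo $2$. Let $g_m$ be a signal that equals $v_m$ at clean times. We construct signals $g_{i-1}$, for $i=m,\dots,1$, that equal $v_{i-1}$ whenever $a_i=2$.

Let $s_i^+$ test that $a_i\in\{0,1\}$ and $a_{i+1}=\dots=a_m=2$. Let $s_i^-$ test that $a_i\in\{4,5\}$ and $a_{i+1}=\dots=a_m=2$. Put
$$h_i=4\,S\big(\langle\min(g_i,s_i^+)\rangle-\langle\min(g_i,s_i^-)\rangle\big).$$
Consider the block of times with fixed digits $a_1,\dots,a_{i-1}$. Only four of its slots contribute to $h_i$, and $g_i=v_i$ at their clean times. The first two add the values of $v_i$ for the two choices of the $i$-th variable. The last two subtract them again.

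So $h_i$ is $0$ at the start of every block, and it equals the sum of the two values while $a_i=2$. Take $g_{i-1}=\min(h_i,1)$ for an existential quantifier and $g_{i-1}=\max(h_i-1,0)$ for a universal one. The output is $g_0$. ∎

**Proposition 12.** *For every fixed integer $a\ge1$, estimating the degree with additive error $E=2^{n^a}$ is PSPACE-hard on chains with two labels.*

*Proof.* Take the circuit of Lemma 11. Put $T=8^m$, and let $G$ be the number of gates. Let $\Lambda\ge T$ bound the sum of the absolute values of the coefficients in each linear gate. Put
$$\rho=\frac1{8GT^2\Lambda^G},\qquad q=\frac\rho L,$$
where $L$ is chosen below. Replace each gate $S$ by $\rho^{-1}R_q$.

On the interval $[0,TL]$, both operators have supremum norm at most $T$. Their difference has norm at most $T\cdot qTL=\rho T^2$. By induction along the circuit, the $j$-th gate is bounded by $\Lambda^j$ in both versions, and the two versions differ by at most $j\rho T^2\Lambda^j$. So at time $k=2\cdot8^{m-1}L$, the output of the filter circuit is within $\frac18$ of the truth value.

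Apply Lemma 10. Since $\sigma$ and $n$ do not depend on $L$, we can now choose $L=32\sigma E$. This number has polynomially many bits. It satisfies $k\ge E$ and $qE\le1/(32\sigma)$.

Let $F$ be one of $F^\pm$, realised by $x,y$ with delay $\Theta$, and let $0<c<1$. If $d_\infty(x,y)\le c$, which we can test by (F4), then $F(k)\le c$. Otherwise ask for an estimate $K$ of $\deg(x,y,c)$.

- If $K\le k+\Theta$, then $F(k+E)>c$, and so $F(k)>c-qE$.
- If $K>k+\Theta$, then $F(k-E)\le c$, and so $F(k)\le c+qE$.

Bisection on $c$ thus determines $F(k)$ to within $2qE$, using polynomially many queries. We obtain $\sigma(F^+(k)-F^-(k))$ to within $4\sigma qE\le\frac18$. The total error is at most $\frac14$, which determines the truth value. ∎

This completes Theorem 1(2).

## 5 Relative Errors

We now show that the lower bounds disappear if $\exists$ may use a slightly larger number of moves. We replace the fixed number of iterations by a sum of geometric random variables, a device used by Carr for option pricing [2].

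For $0<\rho<1$, let $u_0=0$, and let $u_j$ be the unique solution of
$$u_j=(1-\rho)\,\mathsf{beh}(u_j)+\rho\,u_{j-1}.\tag{4}$$
By (F1), the right-hand side is a monotone contraction in $u_j$ that preserves pseudometrics. Hence the $u_j$ are pseudometrics, and $u_0\le u_1\le\dots\le d_\infty$.

The tuple $(u_1,\dots,u_m)$ is the greatest solution of the system obtained by writing $\le$ in (4). By duality, $z\le\mathcal K(u)(\mu,\nu)$ holds iff there are $f,g\colon X\to\mathbb R$ with $f(x)+g(y)\le u(x,y)$ for all $x,y$ and $z\le\mu\cdot f+\nu\cdot g$. So the tuple can be computed by a single linear program of polynomial size.

Let $N_j$ be the number of failures before the $j$-th success in independent trials with success probability $\rho$, with $N_0=0$. Let $\theta$ be as in Lemma 3.

**Lemma 13.**

1. *$u_j\ge d_t-\Pr[N_j<t]$ for all $j,t\ge0$.*
2. *If $u_m(x,y)>c$ and $\Pr[N_m\ge M]\le\theta/2$, then $\exists$ wins from $(x,y,c)$ within $M+n$ moves. Her memory and her time per move are polynomial in $m$, $\log M$, and the sizes of $\rho$ and the chain.*

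*Proof.* (1) The cases $j=0$ and $t=0$ are trivial. Otherwise, induction on $j+t$ together with (F1) and (4) gives
$$u_j\ge(1-\rho)\big(d_t-\Pr[N_j<t-1]\big)+\rho\big(d_t-\Pr[N_{j-1}<t]\big)=d_t-\Pr[N_j<t].$$

(2) For a distribution $w$ on $\{0,\dots,m\}$, put $u_w=\sum_jw_ju_j$. Let $Y$ be the number of successes before the first failure, so that $\Pr[Y=i]=(1-\rho)\rho^i$. Let $w'$ be the law of $\max(j-Y,0)$, where $j$ is drawn from $w$ independently of $Y$. Unfolding (4) gives
$$u_j=\sum_{i<j}(1-\rho)\rho^i\,\mathsf{beh}(u_{j-i}).$$
By concavity, $u_w\le\mathsf{beh}(u_{w'})$.

Choose $b$ with $Mm2^{-b}\le\theta/2$. Obtain $w''$ from $w'$ by rounding the entries with index below $m$ down to multiples of $2^{-b}$ and moving the excess to index $m$. Then $u_{w'}\le u_{w''}$.

Player $\exists$ starts with $w$ concentrated on $m$. In each of the first $M$ rounds she plays the pseudometric $u_{w''}$ and replaces $w$ by $w''$. The current position $(x',y',c')$ always satisfies $c'<u_w(x',y')$, so these moves are legal.

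A sum of $M$ independent copies of $Y$ is below $m$ with probability $\Pr[N_m\ge M]$. Each rounding moves mass at most $m2^{-b}$. So after $M$ rounds, $w$ has mass at most $\theta$ outside $0$. Then $u_w\le\theta d_\infty\le d_n$ by Lemma 3, and she wins by playing $d_{n-1},\dots,d_0$. ∎

*Proof of Theorem 1(3).* With $\Delta$ as in Lemma 3, put
$$r=2+\lceil4/\varepsilon\rceil,\qquad\zeta=\theta\Delta/2,\qquad m=4r^2\lceil\log_2(1/\zeta)\rceil .$$
For an integer $s\ge s_0:=m+n$, let $\rho=m/(rs)$. Call $s$ *good* if the resulting $u_m$ satisfies $u_m(x,y)>c$. This can be tested in polynomial time.

Apply the Chernoff bounds to the number of successes in $(r+1)s$ trials and in $(r-1)s$ trials. They give
$$\Pr[N_m\ge(r+1)s]\le e^{-m/(2r(r+1))}\le\zeta,\qquad\Pr[N_m<(r-1)s-m]\le e^{-m/(3r(r-1))}\le\zeta .$$

If $s$ is good, Lemma 13(2) yields a strategy that wins within $(r+1)s+n$ moves. In particular, $\kappa\le(r+1)s+n$.

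If $s$ is not good, Lemmas 13(1) and 3 give
$$d_{(r-1)s-m}(x,y)\le c+\zeta<d_{\kappa+n}(x,y).$$
Hence $\kappa>(r-1)s-m-n\ge(r-2)s$.

The algorithm first computes $d_t$ exactly for $t\le(r+1)s_0+n$. If it finds $\kappa$ in this range, it returns $K=\kappa$ and uses the iterates as moves. Otherwise $s_0$ is not good, whereas $s_0+\kappa_{\max}$ is good. Bisection finds an $s$ that is not good such that $s+1$ is good. The strategy for $s+1$ wins within
$$K=(r+1)(s+1)+n\le(r+2)s\le\frac{r+2}{r-2}\,\kappa\le(1+\varepsilon)\kappa$$
moves. ∎

## 6 Conclusion

The strategies and witnesses of König and Messing [8] are optimal in depth. For the undiscounted behavioural metric, this guarantee is expensive. The optimal depth is EXPTIME-hard to compute, and a single optimal move can need exponentially many bits. Allowing $n$ additional levels brings the computation of the depth down to polynomial space, and it stays PSPACE-hard with $2^{n^a}$ additional levels. Allowing a factor $1+\varepsilon$ makes both the depth and each move computable in polynomial time.

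The lower bounds concern the Kleene iterates themselves. They therefore apply to every logic compatible with the Galois connection, and to the co-degree in the dual game. They also contrast with the polynomial-time results for least-depth formulas on transition systems [9] and for the distance itself [3].

Our reductions use exponentially small probabilities written in binary, and we leave open what happens when all probabilities come from a fixed finite set. We also leave open whether additive errors between $n^{1-o(1)}$ and $n$ can be achieved in polynomial space. Finally, the reductions depend on the minimum over couplings, so they do not cover termination probabilities, the other case study of [8].
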